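# Limits of Posterior Median Thresholding for Group Selection with Equicorrelated Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Ghosh (2015) recommend the coordinatewise posterior median of a group spike and slab model as an alternative to the group lasso. We determine how well it can predict when all pairs of predictors have the same fixed positive correlation. There are $G$ groups of fixed size, at most $s=\lfloor G^\gamma\rfloor$ of them nonzero, with bounded coefficients and known error variance. Let $0<\gamma<2/3$, and take nonrandom hyperparameters and a normal slab whose variance is at least $n^{-1/2}$ times the error variance. Every tuning that estimates at the rate $s\log G$ then has maximal prediction risk at least of order $s^2\log G$, although the posterior mean can attain $s\log G$ for both losses. The smallest maximal prediction risk over all such tunings has exact order $s^{3/2}$, and we find the trade-off between these two extremes. For the multivariate Laplace slab with a uniform prior on the spike weight and an empirical Bayes penalty, and $0<\gamma<1/4$, we exhibit a signal of squared prediction norm of order $s^2\log G$ at which the median is identically zero with probability tending to one.

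## 1 Introduction

A spike and slab posterior is commonly asked to do three things:

- select the relevant groups of predictors;
- estimate their coefficients;
- predict the response.

The posterior mean is suited to the last two tasks, but it has no zero entries. The coordinatewise posterior median does have zero entries, and so may appear to serve all three.

We study this question in the regression model
$$Y=\sum_{g=1}^G X_g\beta_g+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I),$$
with $G$ groups of $m$ predictors each and $p=mG\le n$. Xu and Ghosh (2015) proved that under an orthogonal design, with a normal slab, the median has the oracle property. For their Bayesian group lasso with spike and slab prior (BGL-SS), they also found by simulation that the median and the mean predict about equally well. Their first example has correlation $1/2$ between all pairs of predictors. We take the fixed design version of that example,
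$$X^TX=n\{(1-\rho)I_p+\rho\mathbf 1\mathbf 1^T\},\qquad 0<\rho<1. \tag{1}$$

The theory of the posterior median has mostly concerned orthogonal problems. Abramovich, Sapatinas and Silverman (1998) used it as a thresholding rule. Johnstone and Silverman (2004) and Castillo and van der Vaart (2012) proved optimal rates for sparse sequences.

For other procedures, design (1) is easy, because the smallest eigenvalue of $X^TX/n$ is $1-\rho$. With $s$ nonzero groups, the group lasso has prediction loss $O(\sigma^2s\log G)$ with high probability (Lounici et al., 2011, Theorem 3.1). Castillo, Schmidt-Hieber and van der Vaart (2015) proved the analogous contraction rate for sparse posteriors without groups. Neither result bounds the prediction loss of a vector of marginal medians at this rate.

The closest negative findings concern the median probability model of Barbieri and Berger (2004). Barbieri et al. (2021) analyse it with duplicated or nearly duplicated predictors. Ghosh and Ghattas (2015) and Li, Tokdar and Xu (2025) observe that strong collinearity can push the inclusion probabilities below $1/2$. For the thresholded lasso, van de Geer, Bühlmann and Zhou (2011) give upper bounds on prediction error that involve the largest sparse eigenvalue. We know of no earlier lower bound that separates the rates of the posterior median and mean on a design whose smallest eigenvalue stays away from zero.

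In this paper $m$, $\rho$ and $\gamma$ are fixed, $\sigma$ is known, $s=\lfloor G^\gamma\rfloor$ and $G\to\infty$. Let $\mathcal B$ consist of the vectors with at most $s$ nonzero groups, each of norm at most $\sigma$. The estimation and prediction risks of the median $\hat\beta$ are
$$\mathcal E=\sup_{\beta^0\in\mathcal B}\frac{n(1-\rho)}{\sigma^2}E\|\hat\beta-\beta^0\|^2,\qquad \mathcal P=\sup_{\beta^0\in\mathcal B}\frac1{\sigma^2}E\|X(\hat\beta-\beta^0)\|^2 .$$
Let $\gamma<2/3$. For every nonrandom spike weight and every normal slab of nonrandom variance at least $\sigma^2/\sqrt n$, we prove
$$\mathcal P\gtrsim \frac{s^2}{u}+\frac{s^2(\log G)^3}{u^2},\qquad u=\max(\log G,\mathcal E/s).$$
The bound is attained for every order of $u$ between $\log G$ and $\sqrt s$. Thus a median that estimates at the usual rate loses a factor $s$ in prediction, and no such tuning brings $\mathcal P$ below order $s^{3/2}$.

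Section 2 proves these results. Section 3 treats BGL-SS with its recommended hyperparameter estimates, for $\gamma<1/4$, and shows that it can select the empty model in the presence of a very strong regression signal. Section 4 discusses the scope of the results. Some one-group calculations are in the appendix.

## 2 Posterior Median with Fixed Hyperparameters

Throughout, $L=\log G$ and $\Lambda=10\sqrt L$, and $G$ is sufficiently large. The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $m,\rho,\gamma$. Terms $o(\cdot)$ are uniform in $n$, the hyperparameters and $\beta^0$. In this section $0<\gamma<2/3$.

### 2.1 Model Formulation

We use the prior of Theorem 4 of Xu and Ghosh (2015), with a common slab variance:
$$\beta_g\stackrel{ind}{\sim}\pi_0\delta_0+(1-\pi_0)N_m(0,\sigma^2\tau^2I),\qquad 0<\pi_0<1,\quad \tau^2\ge n^{-1/2}. \tag{2}$$
The restriction on $\tau^2$ is weaker than their condition $\sqrt n\tau^2\to\infty$. Both hyperparameters may depend on $n,G,s$ and $\rho$.

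Put
$$R=\sqrt{n(1-\rho)},\quad \theta=\frac{R\beta}{\sigma},\quad e=\frac{\mathbf 1_m}{\sqrt m},\quad T(\theta)=\sum_g e^T\theta_g,\quad r=\frac{m\rho}{1-\rho}.$$
Then
$$\sigma^{-2}\|X\beta\|^2=\|\theta\|^2+rT(\theta)^2, \tag{3}$$
so $\mathcal P\ge\mathcal E$. We may take the data to be
$$Z_g=\theta_g^0+\xi_g,\qquad W=T(\theta^0)+\eta/\sqrt r,$$
with independent standard normal $\xi_g\in\mathbb R^m$ and $\eta\in\mathbb R$. Indeed, $(Z_g+rWe)_g$ has the same law as $X^TY/(\sigma R)$, and the two likelihoods are the same function of these statistics.

Let $v=R^2\tau^2$ and $b=v/(1+v)$. By (2), $(1-b)R\lesssim1$, and in particular $b\ge1/2$. In an orthogonal problem, a group with observation $x$ would have posterior
$$Q_x=(1-\omega(x))\delta_0+\omega(x)N_m(bx,bI),\qquad \omega=\frac1{1+\exp(-\ell)},$$
where
$$\ell(x)=\frac b2\|x\|^2-\ell_0,\qquad \ell_0=\log\frac{\pi_0(1+v)^{m/2}}{1-\pi_0}.$$
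Define the threshold $t\ge1$ by $t^2=\max(1,2\ell_0/b)$. Then $\ell(x)\ge b(\|x\|^2-t^2)/2$, with equality if $t>1$. Consequently
$$1-\omega(x)\le \exp(-3\|x\|^2/16)\ \text{ if }\|x\|\ge2t,\qquad (1-\omega(x))\|x\|\lesssim t. \tag{4}$$
The last constant can be taken to be one when $t\ge2$. For given $\tau$, any $t>1$ is obtained by a choice of $\pi_0$.

### 2.2 Marginal Posterior and Connection with the Orthogonal Design

Let $M(x)=b\,\omega(x)e^Tx$ be the mean of $e^T\theta_g$ under $Q_x$. The derivative of $M(x+he)$ in $h$ is a variance, so there is a unique $\hat h$ with
$$\sum_gM(Z_g+\hat he)+\hat h/r=W. \tag{5}$$
Write $\xi_*=\max(|\eta|,\max_g\|\xi_g\|)$. Substituting $M(x)=be^Tx+O(t)$ in (5), and using $(1-b)|T(\theta^0)|\lesssim s$, gives
$$|\hat h|\lesssim t+\xi_*. \tag{6}$$

Set $x_g=Z_g+\hat he$, $\omega_g=\omega(x_g)$ and $k=\sum_g\omega_g$. Let $Q=\bigotimes_gQ_{x_g}$, with mean $\mu$. Since $T(\mu)=W-\hat h/r$, completing the square shows that the posterior $\Pi$ satisfies
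$$\frac{d\Pi}{dQ}=\frac1N\exp\{-rT(\theta-\mu)^2/2\}, \tag{7}$$
where $N$ is a normalizing constant.

The next lemma shows that the marginals of $\Pi$ are close to those of $Q$ when $k$ is large. The idea is that of conditional limit theorems for exponential families (Diaconis and Freedman, 1988). A related normal approximation for variable selection appears in van den Boom, Reeves and Dunson (2015).

**Lemma 1.** *For every value of the data:*

*(a) $E_\Pi\{\|\theta-\mu\|_1/t+\|\theta-\mu\|^2/t^2+T(\theta-\mu)^2\}\lesssim k+t^2$. Hence the median $\hat\theta$ satisfies $\|\hat\theta-\mu\|_1\lesssim t(k+t^2)$ and $\|\hat\theta-\mu\|^2\lesssim t^2(k+t^2)$.*

*(b) If $k\ge C_1t^2$, with $C_1$ a large constant, the posterior law of each $\theta_g$ is within total variation distance $Ct^2/k$ of $Q_{x_g}$.*

*Proof.* Let $I_g=1\{\theta_g\ne0\}$, $K=\sum I_g$ and $U=\sum(I_g-\omega_g)be^Tx_g$. Under $Q$, given the $I_g$, the variable $T(\theta-\mu)$ is $N(U,bK)$. Also $\operatorname{Var}K\le k$, and $\operatorname{Var}U\lesssim t^2k$ by (4).

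(a) We have
$$N=E_Q\Big[(1+rbK)^{-1/2}\exp\Big\{-\frac{rU^2}{2(1+rbK)}\Big\}\Big].$$
By Chebyshev's inequality, with probability at least $1/2$ both $1+K\asymp1+k$ and $U^2\lesssim t^2k$. Thus $\log(1/N)\lesssim k+t^2$.

Put $y_g=\|\theta_g-\mu_g\|/t$. For small $c$,
$$E_Q\exp\{c(y_g+y_g^2)\}\le1+C\omega_g.$$
To see this when $\|x_g\|\le2t$, note that $y_g\le2\omega_g$ on $I_g=0$. On $I_g=1$, $y_g$ is at most $2$ plus the norm of a standard normal vector. When $\|x_g\|>2t$, the expectation is bounded by (4), and $\omega_g\ge1/2$.

With $F=c\sum(y_g+y_g^2)$, Jensen's inequality and (7) give
$$E_\Pi\{F+rT(\theta-\mu)^2/2\}\le\log E_Q\exp(F)+\log(1/N)\lesssim k+t^2.$$
The claims about the median follow from $|\hat\theta_{gj}-\mu_{gj}|^i\le2E_\Pi|\theta_{gj}-\mu_{gj}|^i$ for $i=1,2$.

(b) Omit group $g$ from $K,U$ and $k$, which changes $k$ by at most one. Let $\phi_a$ be the $N(0,a)$ density. By (7), the density of $\theta_g$ relative to $Q_{x_g}$ is proportional to $f(-e^T(\theta_g-\mu_g))$, where
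$$f(y)=E\phi_{bK+1/r}(y-U).$$
Put $\kappa=bk+1/r$, $V=\kappa+\operatorname{Var}U$ and $f_0(y)=E\phi_\kappa(y-U)$. Note that $k\lesssim V\lesssim t^2k$.

For $j=0,1$, the bounds $\|\partial_a\phi_a^{(j)}\|_\infty\lesssim a^{-(j+3)/2}$, $E|K-k|\le\sqrt k$ and $P(K<k/2)\le \exp(-k/8)$ give
$$\|f^{(j)}-f_0^{(j)}\|_\infty\lesssim k^{-(j+2)/2}\lesssim tV^{-1/2}k^{-(j+1)/2}.$$
By (4), the third absolute moments of the summands of $U$ total $O(tV)$. The Berry–Esseen theorem therefore puts $U+N(0,\kappa/2)$ within Kolmogorov distance $O(t/\sqrt V)$ of $N(0,V-\kappa/2)$. Here the normal summand is split into arbitrarily small pieces. Convolving with $\phi_{\kappa/2}$ and integrating by parts,
$$\|f_0^{(j)}-\phi_V^{(j)}\|_\infty\lesssim tV^{-1/2}\|\phi_{\kappa/2}^{(j+1)}\|_1\lesssim tV^{-1/2}k^{-(j+1)/2}.$$
For large $C_1$ it follows that $f(0)\gtrsim V^{-1/2}$ and
$$|f(y)/f(0)-1|\lesssim (y^2+t|y|)/k.$$
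The variance of $e^T\theta_g$ under $Q_{x_g}$ is $O(t^2)$, so integration proves (b). ∎

### 2.3 The Gap between Mean and Median

By (5), $T(\mu)$ is close to $T(\theta^0)$. The error of the median in the direction $T$ is therefore governed by the sum over groups of the difference between mean and median.

Put $q(l)=\Phi^{-1}\{(1+\exp(-l))/2\}$ for $l>0$. As computed by Xu and Ghosh (2015), the $j$th median of $Q_x$ is zero if $\ell\le0$. Otherwise it is $\operatorname{sgn}(x_j)(b|x_j|-\sqrt b\,q(\ell))_+$. Let $d(x)$ be the inner product of this median vector with $e$, and let $D=M-d$. Then $D=D_1+D_2$, where
$$D_1=(\omega-1\{\ell>0\})\,be^Tx,\qquad D_2=\frac{1\{\ell>0\}}{\sqrt m}\sum_j\operatorname{sgn}(x_j)\min\{b|x_j|,\sqrt b\,q(\ell)\}. \tag{8}$$

A bar denotes Gaussian smoothing, so that $\bar D(z)=ED(z+\xi)$. For a scalar $a$ we abbreviate $\bar D(ae)$ to $\bar D(a)$, and similarly for other functions.

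We use the identity
$$E\{e^Tx\,F(\|x\|)\}=aEF(\chi_a),$$
where $x\sim N_m(ae,I)$ and $\chi_a^2$ is noncentral chi-square with $m+2$ degrees of freedom and noncentrality $a^2$ (Bock, 1975). Regarding $\omega$ as a function of the norm, we obtain
$$\bar M(a)=ba\,\Omega(a),\qquad \Omega(a)=E\omega(\chi_a). \tag{9}$$
By stochastic ordering, $\Omega$ is nondecreasing in $|a|$ and $\Omega(a)\ge\bar\omega(a)$.

**Lemma 2.** *If $t$ exceeds a large constant and $0\le a\le t-1$, then*
$$\bar D(a)\gtrsim(1-a/t)^2\,\bar M(a).$$

*Proof.* The $j$th term of $D_2$ is odd in $x_j$ and nonnegative for $x_j>0$. Since $x_j$ has nonnegative mean, $\bar D_2(a)\ge0$. Also
$$\bar D_1(a)=ba\{\Omega(a)-P(\chi_a>t)\}.$$

Let $\alpha=1-a/t\ge1/t$. The density of $y=\chi_a^2/2$ is proportional to
$$y^{m/2}\exp(-y)\int_{S^{m+1}}\exp(a\sqrt{2y}\,u_1)\,du.$$
Its logarithmic derivative is at most $m/(2y)-1+a/\sqrt{2y}$. For $\sqrt{2y}\ge(t+a)/2$, this is at most $4m/t^2-\alpha/2\le-\alpha/4$. Thus the density $f$ of $\ell=b(y-t^2/2)$ satisfies $(\log f)'\le-\alpha/4$ on $[-t/6,\infty)$. It follows that $P(\chi_a>t)\le4f(0)/\alpha$, and that
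$$\Omega(a)-P(\chi_a>t)=\int_0^\infty\frac{f(-l)-f(l)}{1+\exp(l)}\,dl\ge f(0)\{c\alpha-\exp(-t/6)\}\gtrsim\alpha f(0).$$
The left side is therefore at least a constant times $\alpha^2P(\chi_a>t)$, and hence at least a constant times $\alpha^2\Omega(a)$. ∎

We also need upper bounds. Let $\Delta_\varepsilon(x)$ be the sum, over coordinates, of the distance between the quantiles of $Q_x$ of orders $1/2-\varepsilon$ and $1/2+\varepsilon$. The following lemma is proved in the appendix.

**Lemma 3.** *Let $t$ exceed a large constant, $t\le G$, and $1/G\le\varepsilon\le1/10$.*

*(a) Pointwise, $|D|\lesssim t\omega$, $D^2\lesssim t^2\exp(-|\ell|)$ and $\Delta_\varepsilon\lesssim t$.*

*(b) For every $z\in\mathbb R^m$, $\bar\Delta_\varepsilon(z)\lesssim\varepsilon L^2\bar\omega(z)+G^{-20}$.*

*(c) If $t\ge4\Lambda$, then for every $z\in\mathbb R^m$,*
$$|\bar D(z)|+E\exp(-|\ell(z+\xi)|)\lesssim1/t,\qquad |\bar D(z)|\lesssim(L/t)\,\bar\omega(z)+G^{-20}.$$

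Fix $\nu$, depending only on $\gamma$, with $3/2<\nu<\min(2,1/\gamma)$. The main range of thresholds is
$$G\exp(-t^2/2)\le s^\nu,\qquad t\le s^{1/4}. \tag{10}$$
In this range $t\gtrsim\sqrt L$.

**Lemma 4.** *Assume (10) and let $\beta^0\in\mathcal B$. With probability at least $1-G^{-20}$, we have $\xi_*\le\Lambda$ and there is a number $h$ with $|h|\lesssim t$ such that*
$$\sum_g\bar M(\theta_g^0+he)+h/r=T(\theta^0)+o(s), \tag{11}$$
$$T(\theta^0-\hat\theta)=\sum_g\bar D(\theta_g^0+he)+O(t^3)+o(s/t). \tag{12}$$
*If $t\ge4\Lambda$, then on this event also $k\lesssim s$ and $(G-s)\bar\omega(h)\lesssim s\sqrt L/t$.*

*Proof.* Choose $s$ groups containing the support of $\theta^0$. Call them active and the others null. We work on $\xi_*\le\Lambda$, which fails with probability at most $G^{-30}$.

Let $h$ be the point of $G^{-3}\mathbb Z$ nearest to $\hat h$, so that $|h|\lesssim t$ by (6). The maps $\omega$, $M$ and $x\mapsto Q_x$ (in total variation) have Lipschitz constant $O(t^2)$. Replacing $\hat h$ by $h$ thus changes $k$ and (5) by $o(1)$, and each $Q_{x_g}$ by $o(1/G)$. From now on $x_g=Z_g+he$.

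By Bernstein's inequality and a union bound, we may assume that each sum of independent bounded variables used below satisfies
$$\Big|\sum(Y_g-EY_g)\Big|\lesssim L\Big(\sum EY_g^2\Big)^{1/2}+L^2\max_g\|Y_g\|_\infty. \tag{13}$$
This holds simultaneously for all grid points of size $O(t)$ and all dyadic $\varepsilon\in[1/G,1/10]$. Unbounded summands are first truncated to $\|\xi_g\|\le\Lambda$, which changes the total expectation by $o(1)$.

*The null groups.* Put $k_0=(G-s)\bar\omega(h)$. By symmetry take $h\ge0$. Equation (5) reads
$$\sum_{\rm null}M(x_g)+\frac hr=\sum_{\rm active}\big\{(1-b)e^T\theta_g^0-b(h+e^T\xi_g)+b(1-\omega_g)e^Tx_g\big\}+\frac\eta{\sqrt r}+o(1). \tag{14}$$
By (4), the right side is at most $s\{b(t-h)+C\Lambda\}$.

Suppose that $t\ge4\Lambda$. If $h\le t-2\Lambda$, every null group has $\ell(x_g)\le-\Lambda^2$. Otherwise every null group has $e^Tx_g\ge t/4$, and the right side of (14) is at most $Cs\Lambda$. In both cases $\sum_{\rm null}\omega_g\lesssim s\Lambda/t$. Thus $k\lesssim s$, and $k_0\lesssim s\Lambda/t$ by (13).

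Suppose that $t<4\Lambda$. If $h\le1$, integrating $\omega\le\min(1,\exp\ell)$ gives $k_0\le G^{1+o(1)}\exp(-t^2/2)$. If $h>1$, then $\bar M(h)\ge\bar\omega(h)/2$ by (9). Now (13) and (14) give $k_0\lesssim st+tL\sqrt{k_0}+tL^2$, so $k_0\lesssim st$. In both cases $k_0\le s^{\nu+o(1)}$.

*Proof of (11).* Replace the sums in (14) by their expectations at the given grid point. The error is $O\{tL(\sqrt s+\sqrt{k_0})+tL^2\}$, which is $o(s)$.

*Proof of (12).* First suppose that $k\ge Ct^2$ with $C$ large. By Lemma 1(b), there is a dyadic $\varepsilon\asymp t^2/k$ in $[1/G,1/10]$ such that each posterior median lies between the corresponding quantiles of $Q_{x_g}$ of orders $1/2\pm\varepsilon$. By (13), $\sum\bar\omega(\theta_g^0+he)\lesssim k+L^2$. Lemma 3 and (13) then give
$$\Big|T(\hat\theta)-\sum d(x_g)\Big|\le\sum\Delta_\varepsilon(x_g)\lesssim\varepsilon L^2(k+L^2)+tL^2\lesssim t^2L^4=o(s/t).$$
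If $k<Ct^2$, the left side is $O(t^3)$, by Lemma 1(a) and $|D|\lesssim t\omega$. Since $\sum M(x_g)=T(\theta^0)+O(t)$, in either case
$$T(\theta^0-\hat\theta)=\sum D(x_g)+O(t^3)+o(s/t).$$
By Lemma 3, $\sum ED(x_g)^2\lesssim t^2(s/t+k_0)\lesssim st\Lambda$ when $t\ge4\Lambda$. When $t<4\Lambda$, this sum is at most $s^{\nu+o(1)}$. By (13), the deviation of $\sum D(x_g)$ from its mean is $o(s/t)$ in both cases. ∎

### 2.4 Risk of the Median Thresholding Estimator

We first show that thresholds outside (10) already estimate poorly.

**Lemma 5.** *(a) If $t\ge4\Lambda$, then $\mathcal E\gtrsim s\min(t^2,n)$.*

*(b) If $G\exp(-t^2/2)>s^\nu$, then $\mathcal E\ge s^{\nu-o(1)}$.*

*Proof.* (a) Let $a=\min(t/2,R)$. Set $\lfloor s/2\rfloor$ groups equal to $ae$ and as many equal to $-ae$. On $\xi_*\le\Lambda$, all $\|Z_g\|\le3t/4$, so $\ell(Z_g)\le-7\Lambda^2/4$. The posterior odds of $\theta\ne0$ are at most
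$$\exp(\eta^2/2)\Big[\prod_g\{1+\exp\ell(Z_g)\}-1\Big]=o(1).$$
Hence $\hat\theta=0$, and the loss is of order $sa^2$.

(b) Take $\theta^0=0$, and note that $t\le\sqrt{2L}$. By Anderson's inequality, for every $h$,
$$G\,P(\|\xi+he\|\ge t+5\sqrt m)\ge G\,P(\|\xi\|\ge t+5\sqrt m)\ge s^{\nu-o(1)}.$$
Use (6) and Bernstein's inequality on a grid, as in Lemma 4. With probability tending to one, at least $s^{\nu-o(1)}$ groups have $\|Z_g+\hat he\|\ge t+4\sqrt m$. Each such group has $\omega_g>0.99$ and a coordinate with $|x_{gj}|\ge4$. For that coordinate, $Q\{\operatorname{sgn}(x_{gj})\theta_{gj}>1\}>3/4$. As $k/t^2\to\infty$, Lemma 1(b) gives $|\hat\theta_{gj}|\ge1$. ∎

**Theorem 6.** *Assume (1) and $0<\gamma<2/3$. For every prior (2), with $u=\max(L,\mathcal E/s)$,*
$$\mathcal P\gtrsim \frac{s^2}u+\frac{s^2L^3}{u^2}\qquad\text{and}\qquad \mathcal P\gtrsim s^{3/2}.$$
*In particular, $\mathcal E=O(s\log G)$ forces $\mathcal P$ to be at least of order $s^2\log G$.*

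*Proof.* We first prove that under (10), if $t\le c_1s^{1/4}$ for a small constant $c_1$, then
$$\mathcal P\gtrsim s^2/t^2+s^2L^3/t^4. \tag{15}$$
Let $s$ groups equal $ae$, where $1\le a\le t-2$, and let the others vanish. Equation (11) says that $F_a(h)=sa+o(s)$, where
$$F_a(h)=s\bar M(a+h)+(G-s)\bar M(h)+h/r$$
is increasing in $h$. Since $P(\chi_a\le t)\ge P(\chi_0\le2)$, we have $\Omega(a)\le1-c$. Thus $F_a(0)\le(1-c)sa$, and so $h>0$. We make two choices of $a$.

*Signals near the threshold.* The continuous function
$$y\mapsto s\bar M(t-2)+(G-s)\bar M(y)+y/r-s(t-2-y)$$
is negative at $0$ and positive at $t-2$. Let $h_0$ be a zero between these points, and take $a=t-2-h_0$. Then $F_a(h_0)=sa$.

Since $\Omega(t-3)\gtrsim1$, we have $a\ge\bar M(t-2)\gtrsim t$, so this $a$ is permitted. By (9), $\bar M$ increases by at least a positive constant on each of $[t-3,t-2]$ and $[t-2,t-1]$. Hence $|h-h_0|\le1$, that is, $a+h\in[t-3,t-1]$. Lemma 2 gives
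$$s\bar D(a+h)+(G-s)\bar D(h)\ge s\bar D(a+h)\gtrsim s/t.$$

*Signals far below the threshold.* Take $a=\delta\sqrt L$, with a constant $\delta$ so small that $3a\le t$ and $2\delta^2<1-\gamma$. By (9),
$$F_a(t-2a)\gtrsim G\{1-\Phi(2a)\}=G^{1-2\delta^2-o(1)},$$
which is of larger order than $sa$. Hence $0<h<a+h<t-a$. Lemma 2 and (11) give
$$s\bar D(a+h)+(G-s)\bar D(h)\gtrsim(a/t)^2\{F_a(h)-h/r\}\gtrsim sL^{3/2}/t^2.$$

Use whichever choice gives the larger bound. For small $c_1$, the errors in (12) are less than half of that bound. Now (3) proves (15).

If $u\gtrsim\sqrt s$, both conclusions of the theorem follow from $\mathcal P\ge\mathcal E=su$. So suppose that $u\le c_2\sqrt s$, with $c_2$ small. Lemma 5(b) gives the first condition of (10). Lemma 5(a), together with $u\ge L$ and $u=o(n)$, gives $t^2\lesssim u$. Thus $t\le c_1s^{1/4}$, and (15) yields both conclusions. ∎

The next theorem shows that these bounds are attained.

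**Theorem 7.** *Assume (1), (2) and $0<\gamma<2/3$. If $40\sqrt L\le t\le s^{1/4}$, then*
$$\mathcal E\asymp st^2,\qquad \mathcal P\asymp\frac{s^2}{t^2}+\frac{s^2L^3}{t^4},$$
*while both risks of the posterior mean are $O(st^2)$. Consequently the infimum of $\mathcal P$ over all priors (2) has exact order $s^{3/2}$.*

*Proof.* By (4) and (6), we always have $\|\mu_g-\theta_g^0\|\lesssim t+\xi_*$.

On the event of Lemma 4, the null groups also satisfy $\|\mu_g\|\lesssim t\omega_g$, and $k\lesssim s$. Hence $\|\mu-\theta^0\|^2\lesssim st^2$. Moreover $T(\mu-\theta^0)=O(t)$ by (5). Lemma 1(a) now bounds the estimation loss of the median, and both losses of the mean, by $Cst^2$.

Apply the first bound of Lemma 3(c) to the active groups and the second to the null groups. Then (12) gives
$$|T(\hat\theta-\theta^0)|\lesssim\frac st+\frac Lt\cdot\frac{s\sqrt L}t+t^3\lesssim\frac st+\frac{sL^{3/2}}{t^2}.$$
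Since $st^2\le s^2/t^2$, this bounds the prediction loss as claimed.

Off that event, Lemma 1(a) with $k\le G$ bounds all the losses by $CG^4(1+\xi_*)^2$. By the Cauchy–Schwarz inequality, the contribution to the risks is $o(1)$.

The matching lower bounds are Lemma 5(a) and Theorem 6 with $u\asymp t^2$. Taking $t=s^{1/4}$ proves the last assertion. ∎

*Remark 1.* Let $n\asymp G$, $1/2<\gamma<2/3$ and $t=40\sqrt L$. The maximal prediction risk per observation tends to zero for the posterior mean. For the median of the same posterior, it tends to infinity.

*Remark 2.* The exponent $3/2$ comes from a near cancellation. The function $D_1$ has size $t$ near the threshold, but it changes sign there, and only order $1/t$ survives smoothing. These remainders can add over $s$ groups, contributing $s^2/t^2$ to the risk. Raising the threshold reduces this term at the estimation cost $st^2$.

## 3 BGL-SS with Estimated Hyperparameters

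### 3.1 Model Specification

The version of BGL-SS recommended by Xu and Ghosh (2015) learns its hyperparameters, so Theorem 6 does not cover it. With $\sigma$ known, and on the scale of $\theta$, its prior is
$$\theta_g\mid w\stackrel{ind}\sim(1-w)\delta_0+w\,\Gamma_\lambda,\qquad w=1-\pi_0\sim{\rm Beta}(1,1). \tag{16}$$
Here $\Gamma_\lambda$ has density proportional to $\lambda^m\exp(-\lambda\|\theta_g\|)$. It is the mixture of $N_m(0,vI)$ over a gamma variable $v$ with shape $(m+1)/2$ and rate $\lambda^2/2$. Under $\Gamma_\lambda$, the variable $\lambda\|\theta_g\|$ is ${\rm Gamma}(m,1)$.

The penalty $\lambda$ is chosen by marginal maximum likelihood, which is unaffected by our change of scale. Up to a factor free of $\lambda$, the marginal likelihood is
$$H(\lambda)=E_{\rm prior}\exp\{Z^T\theta-\|\theta\|^2/2-r(W-T(\theta))^2/2\}.$$
We allow any $\hat\lambda$ with $H(\hat\lambda)\ge\frac12\sup_\lambda H(\lambda)$.

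### 3.2 Selection of the Empty Model

**Theorem 8.** *Assume (1) and $0<\gamma<1/4$. Let $s$ groups have $\theta_g^0=\frac12\sqrt L\,e$, and let the others vanish. With probability tending to one, the posterior median under (16) is identically zero for every such $\hat\lambda$. Its prediction loss is then*
$$\sigma^{-2}\|X\beta^0\|^2\ge \tfrac r4s^2\log G.$$

*Proof.* We first hide the support by the second moment argument of Ingster (1997). The event in question is invariant under permutations of the groups, so we may draw the support $S$ uniformly. The chi-square divergence of the law of $Z$ from $N_p(0,I)$ is then
$$E\exp(L|S\cap S'|/4)-1\le(1+sG^{-3/4})^s-1\to0,$$
where $S'$ is an independent copy of $S$. The inequality is the usual comparison of a hypergeometric with a binomial variable. We may therefore assume that $Z\sim N_p(0,I)$, independently of $W=A+\eta/\sqrt r$, where $A=s\sqrt L/2$.

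All assertions about the data below hold with probability tending to one. In particular $\max_g\|Z_g\|^2\le3L$. Put $b_v=v/(1+v)$ and
$$B_v(z)=(1+v)^{-m/2}\exp(b_v\|z\|^2/2),\qquad J(w,\lambda)=\prod_g\{1-w+wE_\lambda B_v(Z_g)\},$$
where $E_\lambda$ integrates over $v$. Then $H(\lambda)\le\int_0^1J(w,\lambda)\,dw$.

*Step 1: $H(\hat\lambda)\ge H_*:=G^{-\gamma}L^{-2}$.* Take $\lambda=\sqrt G/A$ and restrict to $w\ge1/2$. Condition on the variances $v_g$, with $v_g=0$ for the spike, and write $b_g=b_{v_g}$. The conditional marginal likelihood is
$$\prod_gB_{v_g}(Z_g)\cdot\Big(1+r\sum b_g\Big)^{-1/2}\exp\Big\{-\frac{r(W-\sum b_ge^TZ_g)^2}{2(1+r\sum b_g)}\Big\}.$$
Given $w$, we have $Eb_g\asymp A^2/G$ and $Ev_g^2\lesssim A^4/G^2$. We average the logarithm of each of the three factors over the restricted prior.

The first gives
$$\tfrac12(Eb_g)(\|Z\|^2-p)-O(GEv_g^2)=O_P(A^2/\sqrt G)+O(A^4/G)=o_P(1).$$
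The second gives at least $-\log(CA)$. The third gives $-O_P(1)$. Indeed, $E(1+r\sum b_g)^{-1}\lesssim A^{-2}$ by Chebyshev's inequality, and $E_Z(\sum b_ge^TZ_g)^2\le\sum b_g$. Jensen's inequality yields $H(\lambda)\ge A^{-1}\exp\{-O_P(1)\}\ge2H_*$.

*Step 2: $\hat\lambda>L$.* For $\lambda\le G^{-2}$,
$$E_\lambda B_v(Z_g)\le C\lambda^m\exp(\|Z_g\|^2/2)\le1/2,$$
so $H(\lambda)\le2/G<H_*$.

Now let $G^{-2}\le\lambda\le L$. Put $p_0=P(\|\xi_1\|^2\le1/2)$. Let $\mathcal T$ be the event that at least $Gp_0-L\sqrt G$ groups have $\|Z_g\|^2\le1/2$. Its probability tends to one.

Let $P_{w,\lambda}$ be the law with density $J(w,\lambda)$ relative to $N_p(0,I)$. Under this law, each group has $\|Z_g\|^2\le1/2$ with probability at most $p_0-cw/L^2$, because $E_\lambda\min(v,1)\gtrsim L^{-2}$. Hoeffding's inequality gives
$$P_{w,\lambda}(\mathcal T)\le\exp(-2L^2)\qquad\text{for }w\ge w_0:=CL^3/\sqrt G.$$
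The prior score for $\log\lambda$ is $\sum_{\theta_g\ne0}(m-\lambda\|\theta_g\|)$, which has mean zero and variance $mGw$. By the Cauchy–Schwarz inequality,
$$E\big[1_{\mathcal T}\,|\partial J/\partial\log\lambda|\big]\le\{mGw\,P_{w,\lambda}(\mathcal T)\}^{1/2}.$$
Bound the supremum over $\lambda$ by the value at an endpoint plus the integral of the absolute derivative. This gives
$$E\Big[1_{\mathcal T}\int_0^1\sup_{G^{-2}\le\lambda\le L}J\,dw\Big]\lesssim w_0+L\sqrt G\,\{w_0^{3/2}+\exp(-L^2)\}\lesssim L^{11/2}G^{-1/4}.$$
The last quantity is $o(H_*)$, so Markov's inequality completes the step.

*Step 3: the spike keeps enough weight.* We claim that, uniformly in $w$ and $\lambda\ge L$,
$$\log J(w,\lambda)\le K_Gx-cx^2,\qquad x=w\sqrt G/\lambda^2, \tag{17}$$
where $K_G=O_P(1)$.

Put $y_g=w\{E_\lambda B_v(Z_g)-1\}$ and use $\log(1+y)\le y-\frac12y^21\{y<0\}$. For $v\le1/2$, the first two derivatives of $B_v(Z_g)$ in $v$ have mean zero and bounded variance. Hence
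$$\sup_{0<v\le1/2}v^{-1}\Big|\sum_g\{B_v(Z_g)-1\}\Big|=O_P(\sqrt G).$$
Values $v>1/2$ contribute at most $CwG^{5/2}\exp(-\lambda^2/8)=o(x)$ to $\sum y_g$. Thus $\sum y_g\le K_Gx$.

On $\mathcal T$, at least $cG$ groups have $\|Z_g\|^2\le1/2$. For these groups $B_v(Z_g)\le\exp(-b_v/4)$, so $y_g\le-cw/\lambda^2$. This proves (17).

By (17), $J\le L$ and $H(\lambda)\le L\lambda^2/\sqrt G$ for all $\lambda\ge L$. Step 1 now gives $\hat\lambda\ge G^{1/8}$.

If $\hat\lambda\le G^{1/4}/L$, then $J(w,\hat\lambda)\le\exp(-cL^4)$ for $w\ge1/2$, and so $E_\Pi\pi_0\ge1/4$. Otherwise we use the bound $L/H_*$ on the posterior density of $w$, which gives $E_\Pi\pi_0\ge H_*/(4L)$. In both cases, for any fixed $0<\delta<\min(1/8,1/4-\gamma)$,
$$E_\Pi\pi_0\ge\max(G^\delta/\hat\lambda,\;G^{-1/4}). \tag{18}$$

*Step 4: every median vanishes.* Given $w$ and the other groups, the law of $\theta_g$ is its prior reweighted by
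$$\exp\{z^T\theta_g-\|\theta_g\|^2/2-r(e^T\theta_g)^2/2\},\qquad z=Z_g+r\Big(W-\sum_{g'\ne g}e^T\theta_{g'}\Big)e.$$
If $\|z\|\le L^2$, this weight differs from one by $O(L^2/\hat\lambda)$ in prior mean absolute value. The conditional probability of $\theta_{gj}>0$ is then at most $w/2+CL^2/\hat\lambda$.

Each factor of $J(w,\hat\lambda)$ is $1+O(\sqrt L/\hat\lambda)\ge1/2$. Therefore
$$\Pi(|W-T(\theta)|>L)\le\frac L{H_*}\exp(-rL^2/2),\qquad \Pi(\|\theta_g\|>L)\le\frac{2L}{H_*}\exp(-L^2/4).$$
It follows that $\Pi(\|z\|>L^2)\le\exp(-cL^2)$. By (18), for all $g$ and $j$,
$$\Pi(\theta_{gj}>0)\le\tfrac12-\tfrac12E_\Pi\pi_0+CL^2/\hat\lambda+\exp(-cL^2)<\tfrac12.$$
The same bound holds for $\Pi(\theta_{gj}<0)$. Thus $\hat\theta=0$, and (3) gives the loss. ∎

*Remark 3.* Step 4 shows that the posterior has detected the signal, since it concentrates on $T(\theta)=A+O(L)$. This information is lost in passing to marginal medians. Refitting the selected model cannot restore it, because that model is empty.

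## 4 Discussion

Under an orthogonal design, prediction loss is a sum of squared coordinate errors. Under (1) it also contains the square of their sum. The joint posterior controls that sum, but a vector of marginal medians need not. Theorems 6 and 7 give the exact cost for the normal slab, and Theorem 8 shows that the recommended estimation of the BGL-SS hyperparameters does not remove the problem.

These are worst case results with many small coefficients. They do not contradict the fixed-dimensional oracle theorem of Xu and Ghosh (2015), or their simulations with few active groups. When a sparse predictor is needed, they give a reason to consider summaries that use the joint prediction loss, such as those of Hahn and Carvalho (2015) and Li, Tokdar and Xu (2025).

We have assumed known variance, fixed group size and exact equicorrelation. The exponent $3/2$ is proved for normal slabs with nonrandom hyperparameters. Whether another slab can lower it, and what happens for the bi-level prior of Xu and Ghosh, remain open.

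## Appendix: Proof of Lemma 3

The function $q$ is integrable on $(0,\infty)$, and $q(l)\lesssim\exp(-l)$ for $l\ge1$. The bounds on $D$ in (a) follow from (8) and $\|x\|^2=t^2+2\ell/b$.

The $j$th quantile of $Q_x$ of order $\alpha$ is
$$\Big(bx_j-\sqrt b\,\Phi^{-1}\big(\tfrac{1-\alpha}\omega\big)\Big)_+-\Big(-bx_j-\sqrt b\,\Phi^{-1}\big(\tfrac\alpha\omega\big)\Big)_+,$$
with $\Phi^{-1}(y)=\infty$ for $y\ge1$. There are three cases.

- If $\omega<1/2-2\varepsilon$, then $\Delta_\varepsilon=0$.
- If $|\omega-1/2|\le2\varepsilon$, then $|\ell|\le9\varepsilon$ and $\Delta_\varepsilon\lesssim t$.
- If $\omega>1/2+2\varepsilon$, then $\Delta_\varepsilon\lesssim\varepsilon/(\omega-1/2)$, because $(\Phi^{-1})'(y)\lesssim1/(1-y)$ on $[0.4,1)$.

Hence
$$\Delta_\varepsilon\lesssim\varepsilon\omega+\psi_\varepsilon(\ell),\qquad\psi_\varepsilon(l)=t\,1\{|l|\le9\varepsilon\}+(\varepsilon/l)1\{\varepsilon\le l\le1\},$$
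which completes (a).

Let $x=z+\xi$. For $\psi\ge0$ put $\Psi(l)=\int_{-\infty}^l\psi$. We claim that
$$E[(1+\|\xi\|)\psi(\ell);\ \|x\|\ge t/2]\lesssim\Psi(\infty)/t, \tag{19}$$
$$E[\psi(\ell);\ \|x\|\ge t/2,\ \|\xi\|\le\Lambda]\lesssim(\Lambda/t)\,E\Psi(\ell). \tag{20}$$
Write $y=\|x\|$, so that $dy\lesssim d\ell/t$ for $y\ge t/2$. Let $\varphi$ be the $N_m(0,I)$ density.

A sphere meets every unit ball in bounded area. So the integral of $(1+\|x-z\|)\varphi(x-z)$ over any sphere is bounded, which gives (19).

For (20), fix a direction $u$ and let $f_u(y)=y^{m-1}\varphi(yu-z)$. If $\|yu-z\|\le\Lambda$, then $f_u(y')\gtrsim f_u(y)$ for $y\le y'\le y+1/\Lambda$. Thus $f_u(y)\lesssim\Lambda\int_y^\infty f_u$. Multiply by $\psi(\ell)$, integrate in $y$ and $u$, and apply Fubini's theorem.

For $\psi=\psi_\varepsilon$, the support lies in $\|x\|\ge t/2$, and $\Psi(\ell)\lesssim\varepsilon(t+L)\omega$. Since $P(\|\xi\|>\Lambda)\le G^{-45}$, inequality (20) proves (b).

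For (c), observe that $D_1=e^T\nabla\log\{1+\exp(-|\ell|)\}$ almost everywhere. Gaussian integration by parts gives
$$|\bar D(z)|\lesssim E\big[\|\xi\|\exp(-|\ell|)\big]+E|D_2|,\qquad |D_2|\lesssim\min\{t,q(\ell)\}1\{\ell>0\}.$$
The region $\|x\|<t/2$ contributes $O\{\exp(-3t^2/16)\}$, which is negligible for $t\ge4\Lambda$. Apply (19) with $\psi(l)=\exp(-|l|)$ and with $\psi(l)=q(l)1\{l>0\}$ to obtain the first bound. Both choices have $\Psi(\ell)\lesssim\omega$, and the region $\|\xi\|>\Lambda$ contributes $O(G^{-20})$. So (20) gives the second bound. ∎
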